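\documentclass[reprint,aps]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\def\tr{\operatorname{tr}}
\def\cp{{\cal P}}
\def\cq{{\cal Q}}
\def\cn{{\cal N}}
\def\cR{{\cal R}}
\def\E{\mathbb{E}}
\def\negl{\mathrm{negl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Superadditivity of private information for every number of uses of a single channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Elkouss and Strelchuk showed that for every $n$ there is a quantum channel, depending on $n$, whose coherent and private information interleave during the first $n$ uses. We construct one finite-dimensional channel for which the interleaving never stops: for every $k\geq1$, the coherent information per use of $k+1$ uses is strictly larger than the private information per use of $k$ uses. The channel has 104 input qubits and a noise parameter $p$, which may be fixed at any sufficiently small positive value. Its quantum and private capacities both equal 100, and no finite number of uses attains either of them. We also find the exact speed of convergence: for $k$ uses, both information quantities fall short of $100k$ by $(1+o(1))(p/2)^k/(2\ln2)$.
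\end{abstract}
\maketitle

Once a quantum channel has been fixed, is there a block length beyond which entangling further inputs brings no advantage? The question arises because the known expressions for the quantum and private capacities are limits over the number of uses. Let $\cn$ be a channel with output $B$, and let $E$ be the environment of an isometric dilation of $\cn$. Its coherent and private information are
\begin{align}
\cq^{(1)}(\cn)&=\max_{\rho}\,[H(B)-H(E)],\\
\cp^{(1)}(\cn)&=\max_{\{p_x,\rho_x\}}[I(X;B)-I(X;E)].
\end{align}
Here $H$ is the von Neumann entropy in bits, and the classical register $X$ holds the label of the input $\rho_x$ that Alice sends. One always has $\cq^{(1)}\leq\cp^{(1)}$. The rates at which she can send qubits to Bob, or bits that remain secret from Eve, are~\cite{Lloyd,Shor,Devetak,CWY}
\begin{align}
\cq(\cn)&=\lim_{k\to\infty}\tfrac1k\cq^{(1)}(\cn^{\otimes k}),\label{eq:Q}\\
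\cp(\cn)&=\lim_{k\to\infty}\tfrac1k\cp^{(1)}(\cn^{\otimes k}).\label{eq:P}
\end{align}

Neither limit can be replaced by its first term~\cite{DSS,SRS}, and no block length works for all channels. Cubitt \emph{et al.}~\cite{Cubitt} found, for each $n$, a channel of positive quantum capacity whose coherent information vanishes for $n$ uses. Elkouss and Strelchuk~\cite{ES} found, for each $n$, a channel $\mathcal M_n$ such that
\begin{equation}\label{eq:ES}
\frac{\cp^{(1)}(\mathcal M_n^{\otimes k})}{k}<\frac{\cq^{(1)}(\mathcal M_n^{\otimes k+1})}{k+1}\quad\text{for }1\leq k<n.
\end{equation}
Singh and Strelchuk~\cite{SS} later obtained superadditivity of this kind for a channel and its complement simultaneously.

In these results the channel changes with $n$. For instance, $\mathcal M_n$ has of order $n^3$ input qubits, and \eqref{eq:ES} says nothing about it beyond $n$ uses. Wu and Wang~\cite{WW} pointed out that such families leave open whether each individual channel attains its quantum capacity at some finite block length. Reference~\cite{SSC} gives an infinite-dimensional channel that does not, and lists the finite-dimensional question as open. Xiao's recent proof that the quantum capacity is uncomputable~\cite{Xiao} also varies the channel, and it does not compare consecutive block lengths. For the classical capacity, Das~\cite{Das} obtained a fixed channel for which no finite block is optimal, by encoding information in the choice of a summand of a direct sum. That mechanism is not available here, because Eve learns which summand was chosen.

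We show that a single finite-dimensional channel satisfies \eqref{eq:ES} for all $k$.

\begin{theorem}\label{mainthm}
Let $m=100$ and $\delta_k=(p/2)^k/(2\ln2)$. There is a constant $p_0>0$ such that, for each $0<p\leq p_0$, the channel $\cn_p$ defined below, which has $m+4$ input qubits and a finite-dimensional output, satisfies for all $k\geq1$
\begin{align}
\cq^{(1)}(\cn_p^{\otimes k})&\geq km-\bigl(1+(\tfrac34)^k\bigr)\delta_k,\label{eq:lower}\\
\cp^{(1)}(\cn_p^{\otimes k})&\leq km-\bigl(1-(\tfrac34)^k\bigr)\delta_k.\label{eq:upper}
\end{align}
Consequently $\cq(\cn_p)=\cp(\cn_p)=m$, and for all $k\geq1$
\begin{gather}
\cq^{(1)}(\cn_p^{\otimes k+1})>\cp^{(1)}(\cn_p^{\otimes k})+\cp(\cn_p),\label{eq:increment}\\
\frac1k\cp^{(1)}(\cn_p^{\otimes k})<\frac1{k+1}\cq^{(1)}(\cn_p^{\otimes k+1}).\label{eq:interleave}
\end{gather}
\end{theorem}

Thus the sequences in \eqref{eq:Q} and \eqref{eq:P} increase strictly at every step and never reach their limit. In particular, this answers the attainment question of Refs.~\cite{WW,SSC}. By \eqref{eq:increment}, each additional use contributes more than the whole private capacity of the channel.

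We begin with the channel and three lemmas about its components.

\textbf{Main construction: linked channel.}
The input of $\cn_p$ consists of a data register $D$ of $m$ qubits, two control qubits $C_1,C_2$, and two link qubits $L_1,L_2$. We assume $0<p\leq1/8$ throughout. The channel draws a flag $J=(\theta,g,u,s)$ with four independent entries:
\begin{itemize}
\item a basis $\theta$, uniform in $\{x,y,z\}$;
\item an operator $g$ on $D$, uniform among the $4^m$ tensor products of $\openone,\sigma_x,\sigma_y,\sigma_z$;
\item a one-qubit operator $u$, equal to each of $\sigma_x,\sigma_y,\sigma_z$ with probability $p/4$ and to $\openone$ otherwise;
\item an index $s$, uniform in $\{1,2\}$.
\end{itemize}
It then measures $\sigma_\theta$ on both control qubits. We write the outcomes as $(-1)^T$ for $C_1$ and $(-1)^{T+Y}$ for $C_2$, and call the bit $T$ the \emph{key} and the bit $Y$ the \emph{parity}. If $T=1$, the channel applies $g$ to $D$ and $u$ to each link qubit. If $T=0$, it applies nothing. Bob receives $D$, $L_s$, $Y$ and $J$. The key and the other link qubit are discarded.

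A hidden measurement outcome that controls a random unitary is the principle of the retrocorrectable channels~\cite{BDSS}. The qubits $L_1,L_2$ act as a symmetric side channel~\cite{SSW,SY}. The idea of sending the partner of a control system through such a channel comes from Refs.~\cite{SS1,SS2,LWZG}, and also underlies~\cite{ES}. Our construction adds two features. First, since the parity is public, the partner of \emph{either} control qubit reveals the key, so Bob loses nothing from the random choice of $s$. Second, the key may disturb the link qubits as well as the data. If Alice entangles the controls of each use with the links of the next, Bob may need the key of use $i+1$ to read the key of use $i$. In a finite block this dependence can close into a cycle. Most of our work goes into proving that no other input avoids the resulting loss.

For $k$ uses, $D,T,Y,J$ and $\theta,g,u,s$ denote the collections over all uses. We write $F$ for the $k$ link qubits that Bob receives and $F'$ for the other $k$. Given a pure input $\psi$ and a value $j$ of the flag, adjoin a classical copy of $T$ to the output and define
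\begin{equation}
\mu_j(\psi)=I(T;D|FY)_{J=j},\qquad \mu(\psi)=\E_J\,\mu_J(\psi).
\end{equation}
Each $\mu_j$ is nonnegative by strong subadditivity.

\begin{lemma}\label{lem:reduction}
$\cp^{(1)}(\cn_p^{\otimes k})\leq km-\min_\psi\mu(\psi)$.
\end{lemma}
\begin{proof}
Eve holds $F'$ and copies of $Y$ and $J$. Flipping every entry of $s$ exchanges $F$ and $F'$ and preserves the distribution of $J$. Hence $I(X;E)\geq I(X;F'YJ)=I(X;FYJ)$ for every ensemble, and
\begin{align}
I(X;B)-I(X;E)&\leq I(X;D|FYJ)\nonumber\\
&\leq km-H(D|FYJX).
\end{align}
Conditional entropy is concave, so $H(D|FYJX)$ is at least the minimum of $H(D|FYJ)$ over pure inputs. For a pure input $\psi$,
\begin{equation}
H(D|FYJ)=\mu(\psi)+H(D|FTYJ).
\end{equation}
Given $T,Y,J$, the state of $DFF'$ is pure. The last term therefore equals $H(F'|TYJ)-H(F|TYJ)$, which vanishes by the same symmetry.
\end{proof}

The second lemma concerns one pair of control qubits. It says that if two separate parties can both infer the key from the parity, in all three bases, then the key is unbiased. A subscript on $T$ or $Y$ indicates the basis in this lemma only.

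\begin{lemma}\label{lem:control}
Let $F,F'$ be any finite-dimensional systems and let $\{\alpha,\beta,\gamma\}=\{x,y,z\}$. Every state of $C_1C_2FF'$ satisfies
\begin{equation}
1-H(T_\gamma|Y_\gamma)\leq20\bigl[H(T_\alpha|FY_\alpha)+H(T_\beta|F'Y_\beta)\bigr].
\end{equation}
\end{lemma}
\begin{proof}
Let $\epsilon$ be the least error probability in guessing $T_\alpha$ from $FY_\alpha$, and let $\epsilon'$ be that for $T_\beta$ from $F'Y_\beta$. Conditional entropy dominates conditional min-entropy~\cite{Tomamichel}, so
\begin{equation}\label{eq:guess}
H(T_\alpha|FY_\alpha)\geq-\log(1-\epsilon)\geq\epsilon/\ln2,
\end{equation}
and likewise for $\epsilon'$. An optimal guess measures a $\pm1$-valued observable $A_0$ or $A_1$ on $F$, according to the parity. With $A_\pm=(A_0\pm A_1)/2$, the operator
\begin{equation}
S=\sigma_\alpha^{C_1}A_++\sigma_\alpha^{C_2}A_-
\end{equation}
acts as $\sigma_\alpha^{C_1}A_0$ on the even-parity subspace and as $\sigma_\alpha^{C_1}A_1$ on the odd one. It is therefore a Hermitian unitary, and $\langle S\rangle=1-2\epsilon$. For Hermitian $O$ with $\|O\|\leq1$, the Cauchy--Schwarz inequality gives
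\begin{equation}\label{eq:anti}
\bigl|\langle O\rangle-\tfrac12\langle SO+OS\rangle\bigr|\leq\langle(\openone-S)^2\rangle^{1/2}=2\sqrt\epsilon.
\end{equation}
The same holds, with $\epsilon'$, for the analogous operator $S'=\sigma_\beta^{C_1}A'_++\sigma_\beta^{C_2}A'_-$, where $A'_\pm$ act on $F'$.

The operator $\sigma_\gamma^{C_1}\sigma_\gamma^{C_2}$ anticommutes with $S$, so its expectation has modulus at most $2\sqrt\epsilon$. For $O=\sigma_\gamma^{C_1}$ we have $\frac12(SO+OS)=\sigma_\gamma^{C_1}\sigma_\alpha^{C_2}A_-$, which anticommutes with $S'$. Two applications of \eqref{eq:anti} give $|\langle\sigma_\gamma^{C_1}\rangle|\leq2\sqrt\epsilon+2\sqrt{\epsilon'}$. The same argument applies to $\sigma_\gamma^{C_2}$.

The squares of these three expectations thus have sum $r\leq20(\epsilon+\epsilon')$. The pair $T_\gamma Y_\gamma$ has collision probability $(1+r)/4$, so
\begin{equation*}
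1-H(T_\gamma|Y_\gamma)\leq2-H(T_\gamma Y_\gamma)\leq\log(1+r)\leq r/\ln2.
\end{equation*}
Now use \eqref{eq:guess}.
\end{proof}

The third lemma concerns the data register. We need it only for pure inputs such that
\begin{equation}\label{eq:small}
\mu(\psi)\leq(p/2)^k.
\end{equation}
For these inputs we can afford to lose exponential factors, and we use the following convention. A quantity is \emph{negligible}, written $\negl$, if its modulus is at most $(cp^{\,b})^k$ for some absolute constants $b,c>0$. The constants may not depend on $k$, $p$ or $\psi$, nor on any flag, outcome or qubit index. Negligibility survives multiplication by $2^{O(k)}$, summation of $2^{O(k)}$ terms with a common bound, and raising to a fixed positive power. We apply these rules a number of times that does not depend on $k$.

We write $\rho\approx\rho'$ if $\|\rho-\rho'\|_1$ is negligible. All our spaces have dimension $2^{O(k)}$. For positive operators of trace at most one, $\rho\approx\rho'$ therefore implies $H(\rho)\approx H(\rho')$, where $H(\rho)=-\tr\rho\log\rho$. This follows from Weyl's eigenvalue inequality and the H\"older continuity of $x\log x$ on $[0,1]$.

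A flag $j$ with $u=\openone$ in every use has probability at least $(12\cdot4^m)^{-k}$. Thus \eqref{eq:small} implies
\begin{equation}\label{eq:flagwise}
\mu_j(\psi)\leq(6\cdot4^mp)^k=\negl\quad\text{whenever }u=\openone.
\end{equation}

\begin{lemma}\label{lem:data}
Let $\psi$ satisfy \eqref{eq:small}. For all strings $\theta$ and $s$, the state after the measurement of the controls, and before $g$ and $u$ act, satisfies
\begin{equation}
m\,H(T|FY)\leq2H(F'|TY)+\negl.
\end{equation}
\end{lemma}

The proof is in the Appendix. The idea is that an unknown key leaves a trace on a data qubit unless that qubit is entangled with $F'$, and each key acts on $m$ data qubits.

\textbf{Upper bound.}
By Lemma~\ref{lem:reduction}, to prove \eqref{eq:upper} it suffices to show that every pure input satisfies
\begin{equation}\label{eq:goal}
\mu(\psi)\geq\bigl(1-(\tfrac34)^k\bigr)\delta_k.
\end{equation}
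Since $\delta_k<(p/2)^k$, we may assume \eqref{eq:small}.

We first determine the state before $g$ and $u$ act. In that state, put
\begin{equation}
h=\E_{\theta,s}H(T|FY),\qquad d=k-\E_\theta H(T|Y).
\end{equation}
By symmetry, $h$ is also the average of $H(T|F'Y)$. Fix a use $i$, and condition on $s$, on the bases and parities of all other uses, and on the keys $T_1,\dots,T_{i-1}$. Neither the distribution of these variables nor the conditional state of $FF'$ and the $i$th pair of controls depends on $\theta_i$. Apply Lemma~\ref{lem:control} to this state, and average over the cyclic orders of $x,y,z$ and over the conditioning. Summing over $i$ with the chain rule gives
\begin{equation}\label{eq:d}
d\leq40h.
\end{equation}
On the other hand, $F'$ has only $k$ qubits, so
\begin{align}
H(F'|TY)&=H(F'|Y)-H(T|Y)+H(T|F'Y)\nonumber\\
&\leq k-H(T|Y)+H(T|F'Y).\label{eq:budget}
\end{align}
Lemma~\ref{lem:data} now yields
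\begin{equation}
100h\leq2(d+h)+\negl\leq82h+\negl.
\end{equation}
Hence $h$ is negligible, and by \eqref{eq:d} so is $d$. There are only $6^k$ pairs $(\theta,s)$. Using \eqref{eq:budget} again, we find that the nonnegative quantities
\begin{equation}\label{eq:rigid}
k-H(T|Y),\quad H(F|TY),\quad H(F'|TY)
\end{equation}
are negligible for each pair.

Fix $(\theta,s)$. Given $T=t$ and $Y=y$, the state of $DFF'$ is pure. If its marginals on $F$ and $F'$ have entropies $\nu$ and $\nu'$, their largest eigenvalues are at least $1-\nu$ and $1-\nu'$. Projecting onto the two corresponding eigenvectors shows that the state is within $2\sqrt{\nu+\nu'}$, in trace norm, of a product of three pure states. By Pinsker's inequality, the first quantity in \eqref{eq:rigid} controls the distance of $T$ from a uniform string independent of $Y$. The state of $TYDF$ is therefore at negligible distance from a state
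\begin{equation}\label{eq:ideal}
\sum_{t,y}\frac{\Pr[y]}{2^k}\proj{t,y}\otimes\proj{\xi_{ty}}^D\otimes\proj{f_{ty}}^F,
\end{equation}
with unit vectors that do not depend on $g$ or $u$. The key-controlled action of $g$ and $u$ is unitary. For all $g$ and $u$, we may thus compute $\mu_j$ from \eqref{eq:ideal}, at the cost of a negligible error.

If a uniform bit is encoded in two pure states whose overlap has modulus $a$, its entropy conditioned on the state is
\begin{equation}\label{eq:phi}
\varphi(a)=1-h_2\Bigl(\frac{1+a}2\Bigr)=\frac1{\ln2}\sum_{n\geq1}\frac{a^{2n}}{2n(2n-1)},
\end{equation}
where $h_2$ is the binary entropy. We apply this to a key string $t$ and its bitwise complement $\bar t$. In each use exactly one of the two strings triggers the Pauli operators. Writing $u=\bigotimes_iu_i$ and $g=\bigotimes_ig_i$, the resulting overlaps on $F$ and on $D$ are
\begin{equation}
a_F=|\langle f_{\bar ty}|u|f_{ty}\rangle|,\qquad a_D=|\langle\xi_{\bar ty}|g|\xi_{ty}\rangle|.
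\end{equation}
The unordered pair $\Pi=\{T,\bar T\}$ is a function of $T$. By the chain rule and \eqref{eq:phi}, the state obtained from \eqref{eq:ideal} satisfies
\begin{align}
I(T;D|FY)&\geq I(T;D|FY\Pi)\nonumber\\
&=\E_{t,y}\bigl[\varphi(a_F)-\varphi(a_Fa_D)\bigr]\nonumber\\
&\geq\E_{t,y}\frac{a_F^2(1-a_D^2)}{2\ln2}.
\end{align}
Conjugation by a uniformly random Pauli operator maps every state to the maximally mixed state. For independent uniform $u$ and $g$, the means of $a_F^2$ and $a_D^2$ are therefore $2^{-k}$ and $2^{-mk}$, whatever the vectors in \eqref{eq:ideal} are.

In the channel, each string $u$ has at least $p^k$ times its uniform probability $4^{-k}$. As every $\mu_j$ is nonnegative, we obtain
\begin{equation}\label{eq:final}
\mu(\psi)\geq p^k\left[\frac{2^{-k}(1-2^{-mk})}{2\ln2}-(cp^{\,b})^k\right]
\end{equation}
for some absolute constants $b,c>0$. Choose $p_0\leq1/8$ so that $cp_0^{\,b}\leq1/8$. For $p\leq p_0$ and all $k\geq1$, the right-hand side is at least $(1-2^{-mk}-2\ln2\cdot4^{-k})\delta_k$. This proves \eqref{eq:goal}, and hence \eqref{eq:upper}.

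\textbf{Superadditivity of $\cp^{(1)}$.}
We now give an input whose coherent information matches this bound to leading order. Arrange the uses in a ring, with indices taken modulo $k$. Let $V=(\sigma_x+\sigma_y+\sigma_z)/\sqrt3$. For each $i$ and each $r\in\{1,2\}$, Alice prepares
\begin{equation}
(\openone\otimes V)(\ket{00}+\ket{11})/\sqrt2
\end{equation}
on $C_r$ of use $i$ and $L_r$ of use $i+1$. She maximally entangles $D$ with a reference $R$.

At the output, $D$ is maximally mixed and independent of $FYJ$, so $H(B)=km+H(FYJ)$. The key is classical, and $RD$ is pure given $T$ and $J$. Hence $H(E)=H(RB)\leq H(TRB)=H(TFYJ)$, and
\begin{equation}\label{eq:ring}
\cq^{(1)}(\cn_p^{\otimes k})\geq km-H(T|FYJ).
\end{equation}

The string $T$ is uniform and independent of $YJ$. Fix $Y$ and $J$. Given $T=t$, Bob's link qubits are in the state
\begin{equation}
\ket{f_t}=\bigotimes_{i}u_{i+1}^{t_{i+1}}V\ket{e_{i,t_i}},
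\end{equation}
where $\ket{e_{i,0}},\ket{e_{i,1}}$ are the eigenvectors of $\sigma_{\theta_i}$, in an order determined by $Y$ and $J$. If $t'\notin\{t,\bar t\}$, then somewhere on the ring $t_i\neq t_i'$ and $t_{i+1}=t'_{i+1}$, which makes $\ket{f_t}$ and $\ket{f_{t'}}$ orthogonal. Bob can thus identify the pair $\{T,\bar T\}$, and $H(T|FYJ)=\E\,\varphi(a)$ with
\begin{equation}
a=\prod_i\bigl|\langle e_{i,1}|V^\dagger u_{i+1}V|e_{i,0}\rangle\bigr|.
\end{equation}

The factors are independent. A factor vanishes if $u_{i+1}=\openone$. If $u_{i+1}=\sigma_\beta$, its square is $1-n_\beta^2$, where $n$ is the Bloch vector of $V\ket{e_{i,0}}$. Up to signs and order, $n=(\frac13,\frac23,\frac23)$. It follows that
\begin{equation}
\E\,a^2=(p/2)^k,\qquad\E\,a^4=(19/27)^k(p/2)^k.
\end{equation}
The coefficients in \eqref{eq:phi} sum to $\varphi(1)=1$ and the first exceeds $1/2$, so $\varphi(a)\leq(a^2+a^4)/(2\ln2)$. Since $19/27<3/4$, inequality \eqref{eq:ring} gives \eqref{eq:lower}.

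\textbf{Proof of Theorem~\ref{mainthm}.}
We have established \eqref{eq:lower} and \eqref{eq:upper} for $p\leq p_0$. Together with $\cq^{(1)}\leq\cp^{(1)}$, they show that both capacities equal $m$. They also give
\begin{align}
\cq^{(1)}(\cn_p^{\otimes k+1})-\cp^{(1)}(\cn_p^{\otimes k})&\geq m+\tfrac14\delta_k-2\delta_{k+1}\nonumber\\
&=m+(\tfrac14-p)\delta_k>m,
\end{align}
which is \eqref{eq:increment}. Finally, \eqref{eq:interleave} follows because $m>\frac1k\cp^{(1)}(\cn_p^{\otimes k})$. \qed

\textbf{Discussion.}
We have exhibited a fixed finite-dimensional channel whose coherent and private information interleave at every block length. Its capacities are known exactly, yet the limits that define them are not reached. The cause is a single bit: on a ring of $k$ uses, Bob may be unable to distinguish the key string from its complement. Lengthening the ring makes this rarer, and the upper bound shows that no input does better to leading order.

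The gaps in \eqref{eq:interleave} are exponentially small, whereas those of Ref.~\cite{ES} are large over their finite range. Some decay is unavoidable, because for a fixed channel the gaps sum to at most its quantum capacity. We have not optimized $m$ or evaluated $p_0$, and the value of $p_0$ that our estimates provide is extremely small. It would be interesting to find a low-dimensional example, and to know whether \eqref{eq:interleave} can hold for all $k$ with the Holevo information on the left-hand side.

\appendix
\section{Proof of Lemma 3}

We use two published results. The first is the theorem of Fawzi and Renner~\cite{FR}, in its trace-norm form: for every finite-dimensional state $\rho^{TFD}$ there is a channel $\cR$ from $F$ to $FD$ such that
\begin{equation}\label{eq:FR}
\|\rho^{TFD}-\cR(\rho^{TF})\|_1\leq2\sqrt{I(T;D|F)}.
\end{equation}
The second concerns the affinity $\mathcal A(\rho,\omega)=\tr\sqrt\rho\sqrt\omega$ of positive operators. It does not decrease when a channel is applied to both arguments, and for states the relative entropy satisfies $\mathcal D(\rho\|\omega)\geq-2\log\mathcal A(\rho,\omega)$~\cite{Tomamichel}. By the Powers--St{\o}rmer inequality $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\leq\|\rho-\rho'\|_1$, negligible changes in its arguments change $\mathcal A$ negligibly.

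Fix $\theta$ and $s$. Order the $km$ data qubits, and let $Z_q$ be the result of measuring qubit $q$ in the standard basis. We will show that, if $q$ belongs to use $i$, then
\begin{equation}\label{eq:claim}
H(T_i|FY)\leq2I(Z_q;F'|Z_{<q}TY)+\negl.
\end{equation}
The lemma follows by summing over $q$. The left-hand sides add up to at least $mH(T|FY)$, and the mutual informations add up to $I(Z;F'|TY)\leq H(F'|TY)$.

Fix $q$ and a parity string $y$. Let $W$ consist of $F$ and all data qubits other than $q$. The outcome $(t,y)$ leaves an unnormalized vector on $DFF'$. Let $\rho_t$ be its marginal on $qW$, and put
\begin{equation}
\omega_a=\sum_{t:\,t_i=a}\rho_t^W,\qquad a\in\{0,1\}.
\end{equation}
We write $\tau$ for the maximally mixed state of $q$.

\emph{Step 1: recovery maps.}
Consider the four flags in which $u=\openone$ and $g$ acts trivially outside $q$. For each of them, apply \eqref{eq:FR} to the state conditioned on $Y=y$. Its conditional mutual information is at most $\mu_j/\Pr[y]$. After multiplying by $\Pr[y]$ and using \eqref{eq:flagwise}, we obtain a channel $\cR^g$ with
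\begin{equation}
\cR^g(\rho_t^F)\approx g^{t_i}\rho_t\,g^{t_i}\quad\text{for all }t.
\end{equation}
Let $\cR_a$ be the average of $g^a\cR^g(\cdot)g^a$ over the four choices of $g$. Then
\begin{equation}\label{eq:recover}
\cR_a(\rho_t^F)\approx
\begin{cases}
\rho_t&\text{if }t_i=a,\\
\tau\otimes\rho_t^W&\text{if }t_i\neq a.
\end{cases}
\end{equation}

\emph{Step 2: where the key is ambiguous, $q$ is maximally mixed.}
Fix $t$ and abbreviate $\rho=\rho_t$ and $\omega=\omega_{1-t_i}$. Apply monotonicity of the affinity first to $\cR_{t_i}$ and then to the partial trace from $W$ to $F$. By \eqref{eq:recover},
\begin{align}
\mathcal A(\rho,\tau\otimes\omega)&\geq\mathcal A(\rho^F,\omega^F)-\negl\nonumber\\
&\geq\mathcal A(\rho^W,\omega)-\negl.\label{eq:affinity}
\end{align}
Define the operator
\begin{equation}
\Delta=\sqrt{\rho^W}-\tfrac1{\sqrt2}\tr_q\sqrt\rho
\end{equation}
on $W$. Kadison's inequality for the unital map $\frac12\tr_q$ gives $(\frac1{\sqrt2}\tr_q\sqrt\rho)^2\leq\rho^W$. The square root is operator monotone, so $0\leq\Delta\leq\openone$. Inequality \eqref{eq:affinity} says that $\tr\Delta\sqrt\omega\leq\lambda$ for a negligible $\lambda>0$, which we take to be the same for all $t$.

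Let $P_a$ project onto the eigenvectors of $\omega_a$ with eigenvalue at least $\lambda$. Then $P_a\omega_a\approx\omega_a$. For $P=P_{1-t_i}$ we have $P\leq\sqrt{\omega/\lambda}$, and hence $\tr\Delta P\leq\sqrt\lambda$. Expanding the square and using the Cauchy--Schwarz inequality, we get
\begin{align}
\Bigl\|\bigl(\sqrt\rho-\sqrt{\tau\otimes\rho^W}\bigr)P\Bigr\|_2^2
&=2\operatorname{Re}\tr\bigl(P\sqrt{\rho^W}\Delta P\bigr)\nonumber\\
&\leq2\|\Delta P\|_2\leq2\lambda^{1/4}.\label{eq:flat}
\end{align}
Let $\Lambda_t$ be any projector on $qW$ with $\tr_q\Lambda_t=\openone^W$. By \eqref{eq:flat},
\begin{align}
\tr\Lambda_t\rho_t&\geq\|\Lambda_t\sqrt\rho\,P\|_2^2\nonumber\\
&\geq\bigl\|\Lambda_t\sqrt{\tau\otimes\rho^W}P\bigr\|_2^2-\negl\nonumber\\
&=\tfrac12\tr\bigl(\rho_t^WP_{1-t_i}\bigr)-\negl.\label{eq:test}
\end{align}

\emph{Step 3: the choice of $\Lambda_t$.}
Condition further on $Z_{<q}=z$. The remaining qubits are in a pure state
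\begin{equation}
\sqrt{r_0}\,\ket0^q\ket{\chi_0}+\sqrt{r_1}\,\ket1^q\ket{\chi_1},
\end{equation}
where $\ket{\chi_0},\ket{\chi_1}$ are unit vectors on the later data qubits and $FF'$. Let $\zeta_0,\zeta_1$ be their marginals on $F'$. By Uhlmann's theorem there is a unitary $U$ on $F$ and the later data qubits such that
\begin{equation}
\langle\chi_0|U|\chi_1\rangle=\|\sqrt{\zeta_0}\sqrt{\zeta_1}\|_1\geq\mathcal A(\zeta_0,\zeta_1).
\end{equation}
Put $\hat U=\proj0\otimes\openone+\proj1\otimes U$ and $\ket v=\sqrt{r_1}\ket0-\sqrt{r_0}\ket1$. The projector $\Lambda_{t,z}=\hat U^\dagger(\proj v\otimes\openone)\hat U$ has partial trace over $q$ equal to the identity. Its expectation in the conditional state is
\begin{align}
r_0r_1\|\chi_0-U\chi_1\|^2&\leq r_0r_1\|\sqrt{\zeta_0}-\sqrt{\zeta_1}\|_2^2\nonumber\\
&\leq\sum_a r_a\|\sqrt{\zeta_a}-\sqrt\zeta\|_2^2\nonumber\\
&\leq\ln2\sum_ar_a\mathcal D(\zeta_a\|\zeta),
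\end{align}
where $\zeta=r_0\zeta_0+r_1\zeta_1$. The second inequality holds because the mean squared distance to any point is at least the variance. The last sum is the mutual information between $Z_q$ and $F'$ given $z,t,y$.

Set $\Lambda_t=\sum_z\proj z\otimes\Lambda_{t,z}$, taking $\Lambda_{t,z}=\proj0\otimes\openone$ for outcomes of probability zero. This is a projector with $\tr_q\Lambda_t=\openone^W$. Restoring the sum over $y$, we have
\begin{equation}\label{eq:cost}
\sum_{y,t}\tr\Lambda_t\rho_t\leq\ln2\;I(Z_q;F'|Z_{<q}TY).
\end{equation}

\emph{Step 4: from overlapping supports to entropy.}
For positive operators $G_0,G_1$ with support projectors $P_0,P_1$, we claim that
\begin{multline}\label{eq:gram}
H(G_0)+H(G_1)-H(G_0+G_1)\\
\leq(\tr G_0P_1+\tr G_1P_0)/\ln2.
\end{multline}
Let $\Gamma$ be the $2\times2$ block matrix with entries $\sqrt{G_a}\sqrt{G_{a'}}$, and let $\Gamma_0=G_0\oplus G_1$. The matrix $\Gamma$ is positive, is supported within the support of $\Gamma_0$, and has the same nonzero eigenvalues as $G_0+G_1$. The left-hand side of \eqref{eq:gram} therefore equals $\tr\Gamma(\log\Gamma-\log\Gamma_0)$. Expanding in the two eigenbases and using $\ln x\leq x-1$ bounds it by $(\tr\Gamma^2\Gamma_0^{-1}-\tr\Gamma)/\ln2$, with the inverse taken on the support. Multiplying out the blocks gives \eqref{eq:gram}.

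Apply \eqref{eq:gram} to $G_a=P_a\omega_a$, which satisfies $G_a\leq\omega_a$ and $G_a\approx\omega_a$. Summing over $y$ and then using \eqref{eq:test} and \eqref{eq:cost}, we obtain
\begin{align}
H(T_i|WY)&\leq\frac1{\ln2}\sum_{y,t}\tr\bigl(\rho_t^WP_{1-t_i}\bigr)+\negl\nonumber\\
&\leq2I(Z_q;F'|Z_{<q}TY)+\negl.
\end{align}
Finally, $H(T_i|FY)-H(T_i|WY)\leq I(T;D|FY)$, which is negligible by \eqref{eq:flagwise} with $g=\openone$. This proves \eqref{eq:claim}. \qed

\begin{thebibliography}{99}
\bibitem{Lloyd} S. Lloyd, Phys. Rev. A \textbf{55}, 1613 (1997).
\bibitem{Shor} P. W. Shor, \emph{The quantum channel capacity and coherent information}, MSRI Workshop on Quantum Computation (2002).
\bibitem{Devetak} I. Devetak, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).
\bibitem{CWY} N. Cai, A. Winter, and R. W. Yeung, Probl. Inf. Transm. \textbf{40}, 318 (2004).
\bibitem{DSS} D. P. DiVincenzo, P. W. Shor, and J. A. Smolin, Phys. Rev. A \textbf{57}, 830 (1998).
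\bibitem{SRS} G. Smith, J. M. Renes, and J. A. Smolin, Phys. Rev. Lett. \textbf{100}, 170502 (2008).
\bibitem{Cubitt} T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. P\'erez-Garc\'ia, and S. Strelchuk, Nat. Commun. \textbf{6}, 6739 (2015).
\bibitem{ES} D. Elkouss and S. Strelchuk, \emph{Superadditivity of private information for any number of uses of the channel}, Phys. Rev. Lett. \textbf{115}, 040501 (2015), arXiv:1502.05326.
\bibitem{SS} S. Singh and S. Strelchuk, \emph{Simultaneous superadditivity of the direct and complementary channel capacities}, arXiv:2301.05142.
\bibitem{WW} P. Wu and Y. Wang, \emph{Quantum capacity amplification via privacy}, arXiv:2510.04527.
\bibitem{SSC} \emph{Symmetric-Side Channels, Fisher Informations and Dimensionality}, arXiv:2612.21041, Sec.~6.4.
\bibitem{Xiao} M. Xiao, \emph{The uncomputability of quantum capacity}, arXiv:2612.19998.
\bibitem{Das} S. Das, \emph{Classical capacity of quantum channels: Optimal signals and regularization}, arXiv:2612.29236, Theorem~3.
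\bibitem{BDSS} C. H. Bennett, I. Devetak, P. W. Shor, and J. A. Smolin, Phys. Rev. Lett. \textbf{96}, 150502 (2006).
\bibitem{SSW} G. Smith, J. A. Smolin, and A. Winter, IEEE Trans. Inf. Theory \textbf{54}, 4208 (2008).
\bibitem{SY} G. Smith and J. Yard, Science \textbf{321}, 1812 (2008).
\bibitem{SS1} G. Smith and J. A. Smolin, Phys. Rev. Lett. \textbf{102}, 010501 (2009).
\bibitem{SS2} G. Smith and J. A. Smolin, Phys. Rev. Lett. \textbf{103}, 120503 (2009).
\bibitem{LWZG} K. Li, A. Winter, X. Zou, and G. Guo, Phys. Rev. Lett. \textbf{103}, 120501 (2009).
\bibitem{Tomamichel} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources} (Springer, 2016).
\bibitem{FR} O. Fawzi and R. Renner, Commun. Math. Phys. \textbf{340}, 575 (2015).
\end{thebibliography}

\end{document}
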